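\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{propp}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Asymptotically Tight Approximation Ratios for the Threshold Activation Problem under Uniform External Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Threshold Activation Problem (TAP) asks for a smallest seed set whose expected activation reaches $T$. Kuhnle et al.\ studied TAP with external influence and, under a cost-effectivity assumption, obtained the greedy ratio $1+\ln(T/\OPT)$. We determine how far the leading constant can be lowered when each node is independently activated from outside with a fixed probability $p\in(0,1)$. Let $\kappa>1$ solve $\kappa e^{1-\kappa}=1-p$. For the triggering model, under the same assumption, we give a randomized polynomial-time algorithm with ratio $3+\kappa^{-1}\ln(1+T/\OPT)$. If activation $(1-\alpha)T$ suffices, the assumption is unnecessary and the ratio is $1+\kappa^{-1}\ln(2/\alpha)$. For fixed $\alpha$, this version takes nearly linear time in the independent cascade and linear threshold models. Using the recently announced Unique Games Theorem, we show that the constant $1/\kappa$ is optimal in both guarantees for the triggering model, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On the same basis, no constant below $1$ is possible for general submodular threshold models, whatever the value of $p$. Finally, we construct $n$-node networks on which adding external influence multiplies the size of the greedy solution by $(1-o(1))\ln n$.
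\end{abstract}

\section{Introduction}
A company that markets a product on a social network often has a target level of adoption and wants to meet it with as few paid users as possible. This is the \emph{threshold activation problem} (TAP): find a minimum-size seed set whose expected activation is at least $T$. The seeds are seldom the only source of adoption. Users also hear of a product from outside the network and then pass it on to their friends \cite{Myers2012}.

Kuhnle et al.\ \cite{Kuhnle2017} combined such \emph{external influence} with the triggering model \cite{Kempe2003} and showed that expected activation remains monotone and submodular. Suppose that, until $T$ is reached, some node always has marginal gain at least $1$; they call this the cost-effectivity assumption (CEA). The greedy algorithm with exact values then has ratio $1+\ln(T/\OPT)$. For their scalable implementation, STAB, they state ratio $1+4\alpha T+\log T$ with a shortfall of $2\alpha T$. With accurate values and shortfall $\alpha T$, the greedy ratio is $\ln(1/\alpha)+O(1)$ \cite{Goyal2013}.

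None of these bounds depends on the strength of the external influence. Without external influence, TAP contains set cover, for which the constant in front of the logarithm cannot be lowered \cite{Feige1998,Trevisan2001}. But set cover is hardest when each element lies in many sets, and a user who can be reached from many nodes is likely to be activated for free. This suggests that external influence makes TAP easier. One experiment in \cite{Kuhnle2017} points the other way: on a Facebook network, a little external influence nearly doubled the number of seeds that STAB selected.

We show that both effects occur, and we quantify them. Suppose each node is activated externally with a fixed probability $p\in(0,1)$, independently of the others. Let $\kappa=\kappa(p)>1$ be the solution of
\begin{equation}\label{eq:kappa}
\kappa e^{1-\kappa}=1-p .
\end{equation}
Then $1/\kappa=1-\sqrt{2p}+O(p)$ as $p\to0$, so even weak external influence matters. For $p=0.01$, $0.1$ and $0.5$, the value of $1/\kappa$ is about $0.87$, $0.65$ and $0.37$. Our contributions are as follows.
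\begin{itemize}
\item For the triggering model under CEA, we give a randomized polynomial-time algorithm that reaches $T$ with ratio $3+\kappa^{-1}\ln(1+T/\OPT)$. Without CEA, it reaches $(1-\alpha)T$ with ratio $1+\kappa^{-1}\ln(2/\alpha)$. On independent cascade and linear threshold networks with $n$ nodes and $m$ edges, the second version takes expected time $O(m)+\tilde O_p(n/\alpha^4)$ (Theorem~\ref{thm:alg}).
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both ratios are optimal for the triggering model up to an additive $O_p(\ln\ln D)$. Here $D$ is any large constant that bounds $T/\OPT$ or equals $1/\alpha$ (Theorem~\ref{thm:hard}).
\item Submodularity alone does not give the improvement. For submodular threshold models with the same external influence, the ratio must be at least $\ln D-O_p(\ln\ln D)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:sub}).
\item There are networks on which adding external influence multiplies the size of the greedy solution by $\ln n-O(\ln\ln n)$, even when all marginal gains are computed exactly (Theorem~\ref{thm:greedy}).
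\end{itemize}
The two hardness results use the NP-hardness of Unique Games, conjectured by Khot \cite{Khot2002} and proved in a 2026 preprint \cite{OpenAI2026}. The other two results do not depend on it.

Section~\ref{sect:model} defines the models, and Section~\ref{sect:tap} presents and analyzes the algorithm. Section~\ref{sect:lower} proves the lower bounds. Section~\ref{sect:greedy} treats the greedy algorithm, and Section~\ref{sect:rw} discusses earlier work.

\section{Models of influence}\label{sect:model}
A network is a directed graph with node set $V$, $|V|=n$, and $m$ edges. We write $\sigma(S)$ for the expected number of active nodes when $S$ is seeded, counting those activated externally. For $x\in\mathbb{R}^V$ and $R\subseteq V$, let $x(R)=\sum_{u\in R}x_u$. Let $t_+=\max(t,0)$. Throughout, $p\in(0,1)$ is a fixed rational number, and $O_p$ hides constants that depend on $p$.

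\subsection{Internal influence}
In a model of \emph{generalized reachability} \cite{Kuhnle2017}, a graph of live edges is drawn from an arbitrary distribution. A node becomes active if it can be reached from an initially active node. The \emph{triggering model} is the case in which the sets of live edges entering different nodes are independent. It includes the independent cascade (IC) model, where all edges are independent, and the linear threshold (LT) model, where each node has at most one live incoming edge \cite{Kempe2003}.

In a \emph{submodular threshold model}, each node $v$ has a monotone submodular function $\varphi_v$ from sets of in-neighbors to $[0,1]$, with $\varphi_v(\emptyset)=0$. It draws an independent uniform threshold in $(0,1]$ and becomes active once $\varphi_v$ of its active in-neighbors reaches that threshold.

\subsection{External influence}
External influence is a random set $X\subseteq V$, independent of the internal model. When $S$ is seeded, propagation starts from $S\cup X$. In all the models above, $\sigma$ is then monotone and submodular \cite{Kempe2003,Mossel2010,Kuhnle2017}.

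\begin{deff}
External influence has \emph{rate at least $p$} if $\Pr[X\cap R=\emptyset]\le(1-p)^{|R|}$ for all $R\subseteq V$. It is \emph{uniform of rate $p$} if $X$ contains each node independently with probability $p$.
\end{deff}

Our algorithm needs only the first condition, while our lower bounds hold under the second. The constant $\kappa$ enters through the following inequality.

\begin{propp}\label{prop:kappa}
For all $f\ge1$ and $\rho>0$,
\[(1-p)^f(1-\rho/f)_+^f\le e^{-\kappa\rho}.\]
\end{propp}
\begin{proof}
Assume $\rho<f$, as otherwise the left side is zero. Apply $t\le e^{t-1}$ with $t=\kappa(1-\rho/f)$. By \eqref{eq:kappa},
\[(1-p)(1-\rho/f)=e^{1-\kappa}\,t\le e^{-\kappa\rho/f}.\qedhere\]
\end{proof}
Equality holds when $\rho/f=1-1/\kappa$. This determines the in-degree used in the hard instances of Theorem~\ref{thm:hard}.

\section{Threshold Activation Problem}\label{sect:tap}
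\begin{prob}[TAP]
Given a model $\sigma$ and a threshold $T$ with $\sigma(\emptyset)<T\le n$, find a smallest set $A\subseteq V$ with $\sigma(A)\ge T$. Its size is denoted $\OPT$.
\end{prob}

An instance \emph{has gain $g\in(0,1]$} if, for every $S$ with $\sigma(S)<T$, some node $u$ satisfies $\sigma(S\cup\{u\})\ge\sigma(S)+g$. CEA is the case $g=1$. Every instance with $T<n$ has gain $1-T/n$, because below the threshold some node is inactive with at least that probability. We will verify CEA as follows.

\begin{propp}\label{prop:cea}
If $\sigma(C)\ge T+|C|$ for some nonempty $C\subseteq V$, then CEA holds.
\end{propp}
\begin{proof}
Let $\sigma(S)<T$. By submodularity, the marginal gains of the nodes of $C$ sum to at least $\sigma(S\cup C)-\sigma(S)>|C|$.
\end{proof}

\subsection{Rounding in the presence of external influence}
For the rest of this section, the internal model is one of generalized reachability. Let $R$ be the set of nodes that can reach a uniformly random root in a random live-edge graph, including the root. As in \cite{Borgs2014,Sun2020}, we have $\sigma(S)=n\Pr[R\cap(S\cup X)\ne\emptyset]$. For $x\ge0$, define
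\[
L(x)=n\,\E\big[\min\{1,\;x(R)+|R\cap X|\}\big].
\]
Then $L(\one_S)=\sigma(S)$. We round fractional solutions with a procedure of Srinivasan.

\begin{fact}[\cite{Srinivasan2001}]\label{fact:round}
Given $y\in[0,1]^V$, one can draw in linear time a set $A$ such that $|A|\le\lceil y(V)\rceil$ and, for every fixed $R$,
\[\Pr[A\cap R=\emptyset]\le\prod_{u\in R}(1-y_u).\]
(If $y(V)$ is not an integer, add a dummy coordinate.)
\end{fact}

Rounding rarely misses a small set $R$, and external influence rarely misses a large one. The next lemma combines the two effects.

\begin{lemma}\label{lem:round}
Let $x\in[0,1]^V$ and $\rho>0$. Draw $A$ by Fact~\ref{fact:round} with $y_u=\min(1,\rho x_u)$. If external influence has rate at least $p$, then
\[\E\,\sigma(A)\ge(1-e^{-\kappa\rho})L(x).\]
\end{lemma}
\begin{proof}
Fix $R$, and let $f=|R|$ and $z_R=\min(1,x(R))$. We claim
\[
\prod_{u\in R}(1-y_u)\le\Big(1-\frac{\rho z_R}{f}\Big)_+^f\le 1-z_R+z_R\Big(1-\frac\rho f\Big)_+^f .
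\]
The first inequality is trivial if $y_u=1$ for some $u\in R$. Otherwise $y=\rho x$ on $R$, and it follows from the AM--GM inequality. The second follows from the convexity of $t\mapsto(1-\rho t/f)_+^f$.

A pair $(R,X)$ with $R\cap X\neq\emptyset$ contributes equally to $L(x)$ and to $\sigma(A)$. Therefore
\begin{multline}\label{eq:loss}
L(x)-\E\,\sigma(A)\\ \le n\,\E\Big[\one_{R\cap X=\emptyset}\;z_R\,(1-\rho/|R|)_+^{|R|}\Big].
\end{multline}
Condition on $R$ and apply Proposition~\ref{prop:kappa}. The right side is at most $e^{-\kappa\rho}\,n\,\E z_R\le e^{-\kappa\rho}L(x)$.
\end{proof}

\subsection{Scalable algorithm}
\subsubsection{Description of algorithm}
Algorithm~\ref{alg:main} draws $\ell$ independent pairs $(R_i,X_i)$. Let $\hat L$ be defined like $L$, with the expectation replaced by the average over these pairs, and let $\hat\sigma(S)=\hat L(\one_S)$. Let $I=\{i:R_i\cap X_i=\emptyset\}$. For an integer $k$, consider the following system in nonnegative variables $x_u$ ($u\in V$) and $s_i$ ($i\in I$):
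\begin{equation}\label{eq:lp}
\begin{gathered}
x(R_i)+s_i\ge1\quad(i\in I),\\
x(V)\le k,\qquad \sum_{i\in I}s_i\le\ell\,(1-T/n+\varepsilon).
\end{gathered}
\end{equation}
We solve it approximately with an algorithm of Young.

\begin{fact}[\cite{Young2014}]\label{fact:lp}
Consider a system $Cx\ge c$, $Px\le b$, $x\ge0$ with nonnegative data and $M$ nonzero coefficients. In time $\tilde O(M/\varepsilon^2)$, one can either correctly report that it is infeasible or find $x\ge0$ with $Cx\ge c$ and $Px\le(1+\varepsilon)b$.
\end{fact}

\begin{algorithm}[t]
\KwData{model, $T$, accuracy $\varepsilon$, failure probability $\eta$, scale $\rho$ (which may depend on $k$)}
\KwResult{Seed set $A$}
Draw $\ell=\lceil2\varepsilon^{-2}(n\ln(6n/\varepsilon)+\ln(4/\eta))\rceil$ pairs\;
By binary search, find $k\in\{1,\dots,n\}$ such that Fact~\ref{fact:lp} returns a solution $(x',s)$ for \eqref{eq:lp}, and either $k=1$ or it reports infeasibility for $k-1$\;
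Set $x_u=\min(1,x'_u/(1+\varepsilon))$ and $y_u=\min(1,\rho x_u)$\;
Draw $\lceil(2/\varepsilon)\ln(2/\eta)\rceil$ independent sets from $y$ by Fact~\ref{fact:round}\;
Return the drawn set $A$ with the largest $\hat\sigma(A)$\;
\caption{Scaled rounding for TAP}\label{alg:main}
\end{algorithm}

We count arithmetic at unit cost, and $\tilde O$ hides factors polylogarithmic in $n/(\varepsilon\eta)$.

\begin{theorem}\label{thm:alg}
Consider a model of generalized reachability with external influence of rate at least $p$, both samplable in polynomial time. Let $\alpha,\eta\in(0,1)$. Each of the following can be computed with probability at least $1-\eta$.
\begin{enumerate}
\item In time polynomial in $n$, $1/\alpha$ and $\log(1/\eta)$, a set $A$ with $\sigma(A)\ge(1-\alpha)T$ and
\[|A|\le\big\lceil\kappa^{-1}\ln(2/\alpha)\,\OPT\big\rceil .\]
For IC or LT with independent external activation probabilities, all at least $p$, the expected time is $O(m)+\tilde O_p(n/\alpha^4)$.
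\item If the instance has a known gain $g$, then in time polynomial in $n$, $1/g$ and $\log(1/\eta)$, a set $A$ with $\sigma(A)\ge T$ and
\[|A|\le\Big(3+\frac1\kappa\ln\Big(1+\frac{T}{g\,\OPT}\Big)\Big)\OPT .\]
\end{enumerate}
\end{theorem}
\begin{proof}
Section~\ref{sect:est} bounds the running time and shows that, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:unif}
|\hat L(x)-L(x)|\le\varepsilon n\quad\text{for all }x\in[0,1]^V .
\end{equation}
Assume this event. For every $k\ge\OPT$, the indicator vector of an optimal seed set extends to a solution of \eqref{eq:lp}, with $s_i=1$ exactly when that set misses $R_i$. Hence line 2 finds $k\le\OPT$.

Since $\min(1,x'(R_i))\ge1-s_i$, we have
\[\hat L(x')\ge n-n(1+\varepsilon)(1-T/n+\varepsilon)\ge T-3\varepsilon n.\]
Dividing $x'$ by $1+\varepsilon$ lowers $\hat L$ by at most $\varepsilon n$, and capping the coordinates at $1$ does not change it. Thus $x(V)\le k$ and $L(x)\ge T-5\varepsilon n$.

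By Lemma~\ref{lem:round}, each set drawn on line 4 has mean activation $\mu\ge(1-e^{-\kappa\rho})T-5\varepsilon n$. By Markov's inequality applied to $n-\sigma$, its activation is at least $\mu-\varepsilon n$ with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. So with probability at least $1-\eta/2$, some drawn set has this property. Selecting by $\hat\sigma$ loses at most $2\varepsilon n$, and we obtain
\begin{equation}\label{eq:core}
|A|\le\lceil\rho k\rceil,\qquad\sigma(A)\ge(1-e^{-\kappa\rho})T-8\varepsilon n .
\end{equation}

For part 1, take $\rho=\kappa^{-1}\ln(2/\alpha)$ and $\varepsilon=\alpha p/16$. Since $T>\sigma(\emptyset)\ge pn$, each of the two losses in \eqref{eq:core} is at most $\alpha T/2$.

For part 2, take $\rho=\kappa^{-1}\ln(1+T/(gk))$ and $\varepsilon=g/(16n)$. Then $\sigma(A)\ge T-gk-g/2\ge T-3gk/2$. Now perform $2k$ further steps, each adding a node that maximizes $\hat\sigma$. While $\sigma(A)<T$, each step gains at least $g-2\varepsilon n=7g/8$, so the final set reaches $T$. Its size is at most $(\rho+3)k$. The claim follows because $k\ln(1+T/(gk))$ increases with $k$.
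\end{proof}

\subsubsection{Estimation and running time}\label{sect:est}
When $x$ is replaced by $x'$, both $L$ and $\hat L$ change by at most $n\|x-x'\|_1$. The grid of spacing $1/\lceil4n/\varepsilon\rceil$ in $[0,1]^V$ has at most $(6n/\varepsilon)^n$ points, and every $x$ is within $\ell_1$-distance $\varepsilon/4$ of one of them. By Hoeffding's inequality, the error at a given grid point exceeds $\varepsilon n/2$ with probability at most $2e^{-\ell\varepsilon^2/2}$. A union bound gives \eqref{eq:unif}. All steps clearly take polynomial time.

For IC and LT with independent external activation, we generate a pair by searching backward from the root. We flip the external coin of each node when it is discovered and stop at the first success, since then $i\notin I$ and $R_i$ is not needed. The number of discovered nodes is dominated by a geometric variable of mean $1/p$. Every live edge examined joins two discovered nodes, so $O(p^{-2})$ are examined in expectation.

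After $O(n+m)$ preprocessing, the next live edge into a node can be drawn by binary search. For LT we use prefix sums of the weights. For IC we use prefix products of the failure probabilities, listing edges of probability one separately. A pair therefore costs $O_p(\log n)$ in expectation, and \eqref{eq:lp} has $O_p(\ell)$ nonzero coefficients in expectation. Lines 2--5 take expected time $\tilde O_p(\ell/\varepsilon^2)=\tilde O_p(n/\varepsilon^4)$.

\subsubsection{Random activation probabilities}
The experiments in \cite{Kuhnle2017} draw each node's external activation probability at random, so some probabilities are near zero. Part 1 keeps its leading constant in that setting. Fix the internal model, and then draw the probabilities independently, each with mean at least $p$. Take $\rho=\kappa^{-1}\ln(4/(\alpha p\eta))$ and $\varepsilon=\alpha p/32$.

Replacing $z_R$ by $1$ in \eqref{eq:loss} gives a bound $\Lambda$ that does not depend on $x$, and the proof above yields $\sigma(A)\ge T-\Lambda-8\varepsilon n$. By Proposition~\ref{prop:kappa}, $\E\Lambda\le ne^{-\kappa\rho}$, so $\Lambda\le\alpha pn/4$ with probability at least $1-\eta$. By a Chernoff bound, $\sigma(\emptyset)\ge pn/2$ with probability at least $1-e^{-pn/8}$. Hence $\sigma(A)\ge(1-\alpha)T$ and $|A|\le\lceil\rho\,\OPT\rceil$, except with probability at most $2\eta+e^{-pn/8}$.

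\section{Lower bounds}\label{sect:lower}
The next definition lets one lower bound cover both parts of Theorem~\ref{thm:alg}.

\begin{deff}
Let $D$ be a constant. An \emph{$(r,D)$-algorithm} for a class of models is a randomized polynomial-time algorithm with the following guarantee. On each instance from the class that satisfies CEA and $T\le D\cdot\OPT$, with probability at least $3/4$ it returns $A$ with $\sigma(A)\ge(1-1/D)T$ and $|A|\le r\cdot\OPT$.
\end{deff}

A lower bound on $r$ applies to algorithms that reach $T$ whenever CEA holds and $T/\OPT\le D$. It also applies to bicriteria algorithms with $\alpha=1/D$.

\subsection{Hard hypergraphs}\label{sect:hyper}
We need hard hitting-set instances with simultaneous control of edge size and degree. They are obtained by known methods, credited in Section~\ref{sect:rw}. We give full proofs because the exact parameters matter.

A \emph{unique game} consists of a distribution over the edges $e=(u_e,v_e)$ of a bipartite multigraph, with a permutation $\pi_e$ of an alphabet $\Sigma$ for each edge. A labeling $\lambda$ of the vertices satisfies $e$ if $\pi_e(\lambda(v_e))=\lambda(u_e)$. The \emph{value} is the largest probability with which a labeling satisfies a random edge.

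\begin{fact}[Unique Games Theorem \cite{OpenAI2026}]\label{fact:ug}
For each $\delta\in(0,1/2)$, there is a polynomial-time reduction from 3SAT to unique games over a fixed finite alphabet. The value is at least $1-\delta$ for satisfiable formulas and at most $\delta$ for unsatisfiable ones.
\end{fact}

\begin{lemma}\label{lem:test}
Fix an integer $f\ge3$ and $\zeta\in(0,1)$, and let $\theta=1/(f-1)$. From a 3SAT formula, one can construct in polynomial time a probability measure $w$ on a finite set $Z$ and a distribution of tuples $(z_1,\dots,z_f)$, each entry having law $w$, with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, some $Z_0\subseteq Z$ with $w(Z_0)=\theta$ contains an entry of the tuple with probability at least $1-\zeta$.
\item Otherwise, $\E\prod_jh(z_j)\ge(\E_wh)^f-\zeta$ for every $h:Z\to[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
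Let $\mathcal D$ be the distribution on $\{0,1\}^f$ that gives the all-ones vector with probability $\theta^2$ and a uniformly random unit vector otherwise. Each bit has mean $\theta^2+(1-\theta^2)/f=\theta$. The bits are pairwise independent and are never all zero.

Let $\gamma=\zeta/2$ and $C=1/(\gamma\theta(1-\theta))$. Apply Fact~\ref{fact:ug} with $\delta$ so small that $f\delta\le\zeta/2$ and $2^fC^{3/2}\sqrt\delta\le\zeta$. Let $\nu$ be the product measure on $\{0,1\}^\Sigma$ with bit mean $\theta$. Let $Z$ consist of the pairs $(v,x)$, where under $w$ the vertex $v$ is distributed as $v_e$ and $x\sim\nu$ independently.

To draw a tuple, pick $u$ distributed as $u_e$, and then independent edges $e_1,\dots,e_f$ conditioned on $u_{e_j}=u$. Independently for each $a\in\Sigma$, draw $(o_1(a),\dots,o_f(a))\sim\mathcal D$. Obtain $x_j$ from $o_j\circ\pi_{e_j}$ by resampling each bit independently with probability $\gamma$. Put $z_j=(v_{e_j},x_j)$, which has law $w$.

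\emph{Part 1.} Let $\lambda$ be an optimal labeling and $Z_0=\{(v,x):x(\lambda(v))=1\}$. With probability at least $1-f\delta$, all the edges $e_j$ are satisfied. Some $j$ has $o_j(\lambda(u))=1$. For the first such $j$, we then have $z_j\in Z_0$ unless that bit is resampled. The failure probability is at most $f\delta+\gamma\le\zeta$.

\emph{Part 2.} Let $\bar h_v(x)$ be the mean of $h(v,\cdot)$ over the resampling of $x$, and let $F_e(o)=\bar h_{v_e}(o\circ\pi_e)$. Then $\E\prod_jh(z_j)=\E\prod_jF_{e_j}(o_j)$. Write $\partial_aF$ for the value of $F$ with bit $a$ set to $1$, minus its value with that bit set to $0$. Let $I_e(a)=\E_\nu(\partial_aF_e)^2$. If $\hat h$ denotes the Fourier coefficients of $h(v_e,\cdot)$ under $\nu$, then
\[
\sum_aI_e(a)=\frac{\sum_{S\subseteq\Sigma}|S|(1-\gamma)^{2|S|}\hat h(S)^2}{\theta(1-\theta)}\le C,
\]
by Parseval's identity and the bound $s(1-\gamma)^{2s}\le1/\gamma$.

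The number $I_e(\pi_e(b))=\E_\nu(\partial_b\bar h_{v_e})^2$ depends only on $v_e$ and $b$. We can therefore label each $v$ at random so that it receives $b$ with probability at least this number divided by $C$. Label each $u$ independently, by drawing an edge $e'$ conditioned on $u_{e'}=u$ and choosing $a$ with probability at least $I_{e'}(a)/C$. Since the game has value at most $\delta$,
\begin{equation}\label{eq:decode}
\E\sum_aI_{e_1}(a)I_{e_2}(a)\le C^2\delta .
\end{equation}

Fix the edges, and replace $\mathcal D$ by independent bits of mean $\theta$, one coordinate $a$ at a time. At every stage, the strings $o_j$ are pairwise independent with law $\nu$. For the step at $a$, write
\[F_{e_j}=A_j+(o_j(a)-\theta)B_j,\]
where $A_j\in[0,1]$ and $B_j=\partial_aF_{e_j}\in[-1,1]$ do not depend on coordinate $a$. Expand the product over $j$. Terms with at most two factors $B_j$ keep their expectation. A term containing three distinct factors $B_i,B_j,B_l$ changes by at most
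\[
\E|B_iB_jB_l|\le\|B_iB_j\|_2\|B_l\|_2=\sqrt{I_{e_i}(a)I_{e_j}(a)I_{e_l}(a)},
\]
where the equality uses pairwise independence.

Now sum over $a$ and average over the edges. By symmetry, the Cauchy--Schwarz inequality and \eqref{eq:decode}, the total change is at most $2^f\sqrt{C^2\delta\cdot C}\le\zeta$. After all replacements, the expectation equals $\E_u(\E[h(v_e,x)\mid u_e=u])^f$ with $x\sim\nu$. By Jensen's inequality, this is at least $(\E_wh)^f$.
\end{proof}

For a hypergraph $H$, possibly with repeated edges, let $\tau(H)$ be the size of a smallest vertex set that meets every edge.

\begin{lemma}\label{lem:hyper}
Fix an integer $f\ge5$ and $\xi\in(0,1)$, and let $\Delta=\lceil5f^2(1-\xi)^{-f}\rceil$. There is a randomized polynomial-time map from 3SAT formulas to pairs $(H,K)$ with the following properties. The hypergraph $H$ always has $N\le2K$ vertices, nonempty edges of size at most $f$, degrees at most $\Delta$, and $\tau(H)\ge K/f^2$. With probability at least $9/10$:
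\begin{enumerate}
\item if the formula is satisfiable, $\tau(H)\le K/(f-4)$;
\item otherwise, $\tau(H)\ge(\xi-1/f)K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=(1-\xi)^f$. Apply Lemma~\ref{lem:test} with $\zeta=\beta/(50f^2)$, and put $K=f^2|Z|$. Create $\lceil w(z)K\rceil$ copies of each $z\in Z$. Draw $\lceil4K/\beta\rceil\le5K/\beta$ independent edges, each by drawing a tuple and then an independent uniform copy of each entry.

Delete all vertices of degree above $\Delta$, together with the edges containing them. At most $5fK/(\beta\Delta)\le K/f$ vertices are deleted. Finally, add $K/f^2$ new vertices, each forming an edge by itself. Then $N\le K+2|Z|\le2K$, and the other unconditional claims are immediate.

In the satisfiable case, $Z_0$ has at most $\theta K+K/f^2$ copies. They miss at most $K/(10f^2)$ drawn edges in expectation, and so at most $K/f^2$ with probability at least $9/10$. In that event,
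\[\tau(H)\le K(\theta+3/f^2)\le K/(f-4).\]

In the unsatisfiable case, let $S$ be a set of at most $\xi K$ copies, and let $h(z)$ be the fraction of the copies of $z$ outside $S$. Then $\E_wh\ge1-\xi$, so a drawn edge misses $S$ with probability at least $\beta-\zeta\ge\beta/2$. The probability that some such $S$ meets all drawn edges is at most $2^{2K}e^{-2K}<1/10$. The deletions lower $\tau$ by at most $K/f$.
\end{proof}

Below, $\mathcal E$ is the edge multiset of $H$ and $\tau=\tau(H)$. Note that $K/f^2\le|\mathcal E|\le\Delta N$ and $\tau\le N$. Both lower bounds use the next lemma.

\begin{lemma}\label{lem:transfer}
Let $B,c\ge1$ be constants. Suppose each $H$ from Lemma~\ref{lem:hyper} can be turned in polynomial time into a TAP instance of a given class such that:
\begin{enumerate}
\item[(a)] CEA holds and $T\le c\Delta BN$;
\item[(b)] $\OPT\le B\tau$;
\item[(c)] $\sigma(S)\ge T-BN$ implies $|S|\ge B(\tau-K/(2f^2))$.
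\end{enumerate}
If $D\ge4c\Delta f^2$, then every $(r,D)$-algorithm for the class has $r\ge f\xi-6$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{lemma}
\begin{proof}
By (c), $\OPT\ge BK/(2f^2)$. With (a), this gives $T\le D\cdot\OPT$, so the guarantee of the algorithm applies. Also $T/D\le BN$, so (c) applies to a successful output $A$.

The reduction and the algorithm both succeed with probability at least $\frac9{10}\cdot\frac34>\frac23$. In that event, $|A|\le rBK/(f-4)$ for a satisfiable formula, and $|A|\ge(\xi-2/f)BK$ for an unsatisfiable one. If $r<f\xi-6\le(f-4)(\xi-2/f)$, then $|A|$ decides 3SAT.
\end{proof}

\subsection{The constant $1/\kappa$ is optimal for the triggering model}
\begin{theorem}\label{thm:hard}
Consider two-layer IC networks in which every edge has probability $1$, with uniform external influence of rate $p$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all sufficiently large $D$, every $(r,D)$-algorithm for this class has
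\[r\ge\kappa^{-1}\ln D-O_p(\ln\ln D).\]
\end{theorem}
\begin{proof}
Let $B=1$ and $c=\lceil16f^2(1-p)^{-f-1}\rceil$. The first layer consists of the $N$ vertices of $H$. For each $e\in\mathcal E$, the second layer has $c$ \emph{followers}, whose in-neighbors are the vertices of $e$. Thus $n=N+c|\mathcal E|$. Set $T=n-2N$, which is positive.

Seeding the first layer activates all $n\ge T+N$ nodes, so CEA holds by Proposition~\ref{prop:cea}. Also $T\le c|\mathcal E|\le c\Delta N$, which gives (a). A set that meets all edges activates all followers, which gives (b).

For (c), let $\sigma(S)\ge n-3N$. We may assume $|S|\le N$. Suppose $S$ misses $h$ edges of $H$. At least $ch-N$ followers of these edges are not seeds, and each is inactive with probability at least $(1-p)^{f+1}$. Hence
\[3N\ge(1-p)^{f+1}(ch-N)\ge16f^2h-N .\]
So $h\le K/(2f^2)$, and (c) follows from $\tau\le|S|+h$.

Choose $\xi=1-1/\kappa$, so that $\Delta\le6f^2\kappa^f$. By \eqref{eq:kappa}, $\kappa/(1-p)=e^{\kappa-1}$, and therefore
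\[4c\Delta f^2\le\frac{408}{1-p}\,f^6e^{(\kappa-1)f}.\]
Let $f$ be the largest integer for which the right side is at most $D$. Then $f=(\ln D)/(\kappa-1)-O_p(\ln\ln D)$. Lemma~\ref{lem:transfer} gives $r\ge f(\kappa-1)/\kappa-6$, as required.
\end{proof}

\subsection{The constant stays $1$ for submodular threshold models}
In the last proof, external influence forced $c$ to be exponential in $f$, and this is the source of the factor $1/\kappa$. A submodular threshold function avoids that cost. It can respond additively to the first $p$-fraction of each group of neighbors and behave like coverage only beyond that level.

\begin{theorem}\label{thm:sub}
Consider two-layer submodular threshold models, with the functions given as tables and with uniform external influence of rate $p$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all sufficiently large $D$, every $(r,D)$-algorithm for this class has
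\[r\ge\ln D-O_p(\ln\ln D).\]
\end{theorem}
\begin{proof}
Let $c=\lceil20f^3/(1-p)^2\rceil$ and $B=(c\Delta)^2$. Replace each vertex $i$ of $H$ by a group of $B$ first-layer nodes. Let $x_i$ be the active fraction of group $i$, and let $z_i=(x_i-p)_+/(1-p)$. Give each $e\in\mathcal E$ a set of $cB$ followers, each with the function
\[
\varphi_e=\frac1f\sum_{i\in e}\min(x_i,p)+\frac{1-p}{f}\Big(1-\prod_{i\in e}(1-z_i)\Big).
\]
This function depends on at most $fB$ nodes, so its table has constant size. It vanishes at $x=0$, and its maximum is $\varphi_e^*=(|e|p+1-p)/f\le1$.

For $i\in e$, the derivative of $\varphi_e$ in $x_i$ is $1/f$ when $x_i<p$, and $\frac1f\prod_{j\in e\setminus\{i\}}(1-z_j)$ when $x_i>p$. This derivative lies in $[0,1/f]$ and is nonincreasing in every coordinate. The marginal gain of a node is its integral over an interval of length $1/B$. Hence $\varphi_e$ is monotone and submodular.

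Suppose $S$ contains a fraction $s_i$ of group $i$. Then $x_i$ has mean $p+(1-p)s_i$ and standard deviation at most $B^{-1/2}$. Comparing $\varphi_e$ with its value at the mean, and using the bound on the derivatives, we get
\[
\Big|\E\varphi_e-\varphi_e^*+\frac{1-p}f\prod_{i\in e}(1-s_i)\Big|\le B^{-1/2}.
\]
An unseeded follower of $e$ is active with probability $p+(1-p)\E\varphi_e$. Put $W=c(1-p)^2/f\ge20f^2$, and
\[
Q=cB\sum_{e}\big(p+(1-p)\varphi^*_e\big),\qquad U=\sum_e\prod_{i\in e}(1-s_i).
\]
The errors over all followers sum to at most $c\sqrt B\,\Delta N=BN$. The first layer contributes between $0$ and $BN$ activations. Seeding a follower adds between $0$ and $1$. Therefore
\begin{equation}\label{eq:sandwich}
-BN\le\sigma(S)-(Q-WBU)\le2BN+|S| .
\end{equation}

Set $T=Q-BN$, which is positive because $Q\ge WB|\mathcal E|\ge20BK$. Seeding the first layer gives activation $Q+BN$, so CEA holds by Proposition~\ref{prop:cea}. Also $T\le cB|\mathcal E|$, which gives (a). Seeding the whole groups of a set that meets all edges makes $U=0$, so \eqref{eq:sandwich} gives (b).

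For (c), let $\sigma(S)\ge Q-2BN$. We may assume $|S|\le BN$. By \eqref{eq:sandwich}, $U\le5N/W\le K/(2f^2)$. Select each vertex $i$ independently with probability $s_i$, and add one vertex from each edge that is missed. Taking expectations shows $\tau\le|S|/B+U$, which gives (c).

Finally, choose $f=\lceil\ln^2D\rceil$, $t=\ln(D/(24cf^4))$ and $\xi=1-e^{-t/f}$. Then $t=\ln D-O_p(\ln\ln D)$ and $\Delta\le6f^2e^t$, so $4c\Delta f^2\le D$. Since $f\xi\ge t-t^2/(2f)\ge t-1/2$, Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\section{Effect of external influence on the greedy algorithm}\label{sect:greedy}
Here the greedy algorithm repeatedly adds a node of largest exact marginal gain until $\sigma\ge T$. We show that it does not attain the constant $1/\kappa$. The same example shows that an increase in the number of seeds, as seen in \cite{Kuhnle2017}, can occur with no estimation error. Since external influence cannot increase $\OPT$, the greedy guarantee limits such an increase to a factor $\ln n+O(1)$ under CEA. The example nearly reaches this limit.

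\begin{theorem}\label{thm:greedy}
Fix $p\in(0,1)$. For every sufficiently large $k$, there are an IC network with $n=O(k^7e^k)$ nodes and a threshold $T$ with the following properties. Without external influence, the greedy algorithm selects $k$ seeds. With uniform external influence of rate $p$, it selects at least $k(k-1)$, although $\OPT\le k$. CEA holds in both cases.
\end{theorem}
\begin{proof}
Let $J=k(k-1)$ and $s_{J+1}=0$. For $j=J,\dots,1$, define
\[a_j=k^4+\lceil s_{j+1}/(k-1)\rceil,\qquad s_j=s_{j+1}+a_j .\]
Then $a_1>\dots>a_J$ and $ka_j-s_j\ge(k-1)k^4$. The inequality $s_j\le\frac k{k-1}s_{j+1}+k^4+1$ gives $s_1\le k^5e^k$.

All edges have probability $1$. There are $k$ \emph{row} nodes and $J$ \emph{column} nodes. For each row $i$ and column $j$, there are $a_j$ leaves whose in-neighbors are these two nodes. Each row also points to its own \emph{hub}. A hub has $k^2$ further private in-neighbors, called \emph{fans}, and $b=ks_1$ private out-neighbors. Thus $n=O(k^7e^k)$.

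Let $T=n-J-k^3$, the number of nodes reachable from the rows. So $\OPT\le k$. Without external influence, CEA holds because seeding any inactive node gains at least $1$. With it, the rows have activation $T+p(J+k^3)\ge T+k$, and Proposition~\ref{prop:cea} applies.

Suppose there is no external influence and only rows have been selected so far. An unselected row gains $b+2+s_1$. A column gains at most $1+ka_1\le b+1$, and any other node gains at most $b+2$. So the algorithm selects exactly the $k$ rows.

Now add external influence, and let $q=1-p$. Suppose the seeds so far are columns $1,\dots,j-1$, with $j\le J$. Each leaf of column $j$ is inactive with probability $q^3$. For large $k$ we thus have $n-\sigma\ge q^3k^5>J+k^3$, and the algorithm continues.

A hub is inactive with probability at most $q^{k^2}$, and $(b+1)q^{k^2}\le1$ for large $k$. Hence a row gains at most $q+q^3s_j+1$, and a node that is neither a row nor a column gains at most $2$. Column $j$ gains $q+q^3ka_j$, which exceeds both bounds and the gain of every later column. By induction, all $J$ columns are selected.
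\end{proof}

\section{Related work}\label{sect:rw}
Kempe et al.\ \cite{Kempe2003} introduced the triggering model, and Mossel and Roch \cite{Mossel2010} proved that submodular threshold models have submodular influence. Goyal et al.\ \cite{Goyal2013} gave the bicriteria greedy analysis for TAP. The formulation with external influence, CEA and the ratio in terms of $T/\OPT$ are from Kuhnle et al.\ \cite{Kuhnle2017}. Later work on submodular cover handles approximate oracles \cite{Crawford2019} and reduces the number of queries \cite{Chen2023}.

Reverse sampling is due to Borgs et al.\ \cite{Borgs2014}, and recent work solves influence maximization in almost linear time for every budget \cite{Zhang2026,Seddighin2026}. Sun et al.\ \cite{Sun2020} adapted reverse sampling to spontaneous adoption. They discard the samples that contain a self-activated node, as we do, and obtain the usual ratio $1-1/e-\varepsilon$ for total spread. We know of no earlier ratio for TAP that improves with the rate of external influence.

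The closest techniques come from covering problems with bounded frequency. The AM--GM step in Lemma~\ref{lem:round} is that of Ageev and Sviridenko \cite{Ageev2004}. For set cover with frequency $f$ and set size $\Delta$, Krivelevich \cite{Krivelevich1997} and Saket and Sviridenko \cite{Saket2012} obtained ratios close to $f(1-\Delta^{-1/f})$. The latter also gave a nearly matching integrality gap for $f=\Theta(\log\Delta)$. TAP has no frequency bound. Instead, external influence discounts each frequency, and $\kappa$ comes from the worst trade-off over all frequencies.

Section~\ref{sect:hyper} assembles standard tools. Khot and Regev \cite{Khot2008} reduced Unique Games to hypergraph vertex cover. The use of pairwise independence follows Austrin and Mossel \cite{Austrin2009}, the replacement argument follows \cite{ODonnell2012,Chan2016}, and the degree reduction by sampling follows Trevisan \cite{Trevisan2001}. Replacing vertices by groups in Theorem~\ref{thm:sub} is in the spirit of Vondr\'ak's refinement of symmetric instances \cite{Vondrak2013}. The rows and columns in Theorem~\ref{thm:greedy} are a version of the classical bad examples for greedy set cover \cite{Johnson1974}. The hubs make the example take effect only when external influence is present.

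\section{Conclusion}
For the triggering model with uniform external influence of fixed rate $p$, the leading constant in the logarithmic guarantees for TAP can be lowered from $1$ to $1/\kappa(p)$. By the Unique Games Theorem, it can be lowered no further unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The improvement needs more than submodularity, and the greedy algorithm does not attain it. Our hardness results treat $T/\OPT$ and $1/\alpha$ as large constants. We have not determined the best ratio as a function of $n$, for the LT model alone, or for randomly drawn activation probabilities.

\end{document}
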